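# Partition Tree Maximizing in Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory is needed to write down the binary temporal partition of minimum description length. Partition Tree Weighting averages over all such partitions of $n$ symbols in one pass and $O(\log n)$ words. We show that selecting the best one is exponentially more expensive, even for binary data and the KT estimator. One pass requires $\Theta(n)$ bits. With $p\ge2$ passes the requirement is $\sqrt{n/p}$ bits up to logarithmic factors, even with randomization and backward passes. The difficulty disappears if $\varepsilon$ bits may be lost per segment. For this case we introduce a one-pass meta-algorithm that matches the time and space of weighting for every fixed $\varepsilon$, and we prove that for small $\varepsilon$ its memory is optimal up to a constant factor. Together, our bounds give the trade-off between memory, passes and code length up to logarithmic factors.

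## 1 Introduction

A compressor facing non-stationary data can either average over the ways of cutting the data into stationary segments [2] or choose one of them. The second approach yields an explicit list of change points, and a two-part code whose decoder runs only one copy of the base model.

Partition Tree Weighting (PTW), due to Veness, White, Bowling and György [1], averages over the partitions obtained by repeated halving. It visits its tree depth first, so a stack of logarithmic size suffices. Its authors observe that the best partition can be found as in Context Tree Maximizing [4], but report that they saw no way to do this without storing the whole tree. Replacing sums by maxima gives the optimal *code length* in logarithmic space. The trouble lies in the *partition*: whether a segment belongs to it depends on ancestors that end much later. It is therefore natural to ask whether maximizing is inherently harder than weighting, and what can be bought with extra passes or slightly longer codes.

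Several lines of work come close to this question. Bottom-up pruning goes back to CART [5]. Given random access to the data, recomputation can replace the tables of such dynamic programs [6]. Streaming algorithms for histograms [7] use memory that grows with the number of segments. One-pass lower bounds are known for balanced partitions of integer sequences [8] and for a single split of a decision tree [9]. The need to buffer undecided output has been studied for Viterbi decoding [10] and XML queries [11]. Repeated passes can help a great deal: sorting in $p$ passes needs memory of order $n/p$ [12], and one backward pass reduces the memory for checking nested brackets from about $\sqrt n$ to polylogarithmic [13]. We know of no corresponding trade-off for optimal pruning.

In this paper we give such a trade-off. Allow a loss of $\varepsilon$ bits per segment and take the KT estimator as base model. Up to factors polylogarithmic in $n$, the memory required is
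$$
\min\Big\{\frac1\varepsilon,\;n\Big\}\ \text{ for one pass},\qquad
1+\min\Big\{\frac1{\varepsilon p},\;\sqrt{\frac np}\Big\}\ \text{ for } p\ge2 \text{ passes}.
$$
For one pass and small $\varepsilon$ we also determine the logarithmic factors. The lower bounds use a union bound over memory states, in the manner of Borodin and Cook [14]. Their main new ingredient is a family of binary strings whose optimal partition stays undecided at every scale, whichever way the string is read.

## 2 Background

We first fix notation. Logarithms are to base 2, and $n=2^d$ throughout.

**Binary Temporal Partitions.** A *node* of height $h$ is a segment $v=(a,b)$ of $\{1,\dots,n\}$ of length $2^h$, with $b$ a multiple of $2^h$. We write $x_v$ for $x_{a:b}$, and $v^-,v^+$ for the halves of $v$. The class $\mathcal C_d$ consists of the partitions obtained from $\{(1,n)\}$ by repeatedly replacing a node with its halves. We say that $\mathcal P$ *splits* the nodes that were replaced.

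**Description Length.** Given a base model $\rho$, let
$$c(v):=\mathbf 1[v\text{ has positive height}]-\log\rho(x_v).$$
The description length $L(\mathcal P)$ is the number of nodes split by $\mathcal P$ plus $\sum_{v\in\mathcal P}c(v)$. In the notation of [1] this is $\Gamma_d(\mathcal P)-\sum_{v\in\mathcal P}\log\rho(x_v)$, and PTW computes $\sum_{\mathcal P}2^{-L(\mathcal P)}$. Let $L^*:=\min_{\mathcal P}L(\mathcal P)$.

**Definition 1.** For $0\le\varepsilon\le1$, a partition $\hat{\mathcal P}\in\mathcal C_d$ is *$\varepsilon$-optimal* if $L(\hat{\mathcal P})\le L(\mathcal P)+\varepsilon|\mathcal P|$ for all $\mathcal P\in\mathcal C_d$.

Such a partition satisfies the redundancy bounds of [1], with $\varepsilon$ extra bits for each segment of the binary partition used for comparison. It also satisfies $L(\hat{\mathcal P})\le L^*+\varepsilon n$.

**The KT Estimator.** For a binary string $x$ with $a$ zeros and $b$ ones, the estimator of [15] is
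$$\mathrm{KT}(x)=\frac{(2a)!\,(2b)!}{4^{a+b}\,a!\,b!\,(a+b)!}.$$
Writing $\mathrm{ML}(x):=\max_{\theta}\theta^b(1-\theta)^a$, it satisfies [3]
$$\frac{\mathrm{ML}(x)}{2\sqrt{a+b}}\le \mathrm{KT}(x)\le \mathrm{ML}(x).\tag{1}$$

**Streaming Algorithms.** A $p$-pass algorithm reads $x_{1:n}$ a total of $p$ times and retains $S$ bits between symbols. On reading a symbol it may write segments to a write-only output, which is not charged to its memory. Its answer is the set of segments written.

Our lower bounds allow each pass to run in either direction and the segments to appear in any order. The update rule may depend arbitrarily on the pass number, the position and a random seed. The algorithm need only succeed with probability $2/3$ on each input. Our own algorithms are deterministic and read forwards.

## 3 Partition Tree Maximizing

Like PTW, the methods of this section are meta-algorithms. They keep $d+1$ instances of the base model, one for each node containing the current position. For now we count a code length as one word; rounding is handled in Section 4.4.

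### 3.1 Gains and Margins

Let $M(v)$ be the least description length of a partition of $v$. Thus $M(v)=c(v)$ at height zero, and otherwise
$$M(v)=\min\{c(v),\;1+M(v^-)+M(v^+)\}.$$
Define the *gain* $G(v):=c(v)-M(v)$. At positive heights, define the *price* of a split and the *margin* by
$$\sigma(v):=1+c(v^-)+c(v^+)-c(v),\qquad g(v):=G(v^-)+G(v^+)-\sigma(v).\tag{2}$$
Then $G(v)=\max\{0,g(v)\}$. The next lemma says that a partition pays $|g(v)|$ whenever it goes against the sign of a margin.

**Lemma 1.** *For all $\mathcal P\in\mathcal C_d$,*
$$L(\mathcal P)-L^*=\sum_{v\in\mathcal P}G(v)+\sum_{v\text{ split by }\mathcal P}\max\{0,-g(v)\}.$$

*Proof.* The terms of the first sum are $c(v)-M(v)$, and those of the second are $1+M(v^-)+M(v^+)-M(v)$. All values of $M$ cancel except the one at the root, which is $L^*$. ∎

### 3.2 Algorithm

Algorithm 1 makes two changes to bottom-up pruning. It charges an extra $\varepsilon$ for every segment. It also writes out its list $Q$ of provisional segments whenever that list grows long, which commits it to splitting every node then in progress. The surcharges on the written segments will pay for these commitments.

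---
**Algorithm 1** Partition Tree Maximizing

**Require:** a slack $\varepsilon$, a power of two $K\le n$, a base model $\rho$

1. $Q\leftarrow$ empty list, $f\leftarrow0$
2. **for** $t=1$ to $n$ **do**
3. &emsp; append $(t,t)$ to $Q$; $\;m(t,t)\leftarrow c(t,t)+\varepsilon$
4. &emsp; **for** each node $v=(a,t)$ with $a<t$, shortest first **do**
5. &emsp;&emsp; $m(v)\leftarrow1+m(v^-)+m(v^+)$
6. &emsp;&emsp; **if** $a>f$ and $c(v)+\varepsilon\le m(v)$ **then**
7. &emsp;&emsp;&emsp; $m(v)\leftarrow c(v)+\varepsilon$; replace the entries of $Q$ inside $v$ by $v$
8. &emsp; **if** $t=n$, or $K$ divides $t$ and $|Q|\ge K$ **then**
9. &emsp;&emsp; output $Q$; $\;Q\leftarrow$ empty list; $\;f\leftarrow t$
---

Only $O(d)$ values of $m$ are needed at any time. For each node in progress we also record the length of $Q$ when the node began. Line 7 is then a truncation followed by an append.

The list grows by at most one entry per symbol, so $|Q|<2K$ always. A list of $w$ adjacent nodes can be stored in $O(w+d)$ bits (Appendix A). The running time is $O(nd)$, as for PTW.

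### 3.3 Theoretical Properties

Our first result needs only an upper bound on the price of a split. For the KT estimator, (1) and $\mathrm{ML}(x_v)\le \mathrm{ML}(x_{v^-})\,\mathrm{ML}(x_{v^+})$ give $\sigma(v)\le d+3$.

**Theorem 1.** *Let $R\ge0$ satisfy $\sigma(v)\le R$ for all $v$, and let $K\le n$ be a power of two with $\varepsilon K\ge(R+1)\log(n/K)$. Then Algorithm 1 outputs an $\varepsilon$-optimal partition. For any $p\ge1$, the same partition can be output in $p$ passes using $O(K/p)$ bits, $O(d)$ words and $d+1$ instances of $\rho$.*

*Proof.* Suppose line 9 is executed $s$ times before time $n$. Call a node $(a,b)$ *forced* if $a\le t<b$ for one of these times $t$. Each such $t$ is a multiple of $K$, so forced nodes are longer than $K$. There are therefore at most $s\log(n/K)$ of them.

The test $a>f$ fails exactly at forced nodes, and every ancestor of a forced node is forced. Hence the output $\hat{\mathcal P}$ minimizes $L(\mathcal P)+\varepsilon|\mathcal P|$ among the partitions that split every forced node.

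Any $\mathcal P\in\mathcal C_d$ can be turned into such a partition by splitting forced nodes from the top down. Each split raises the objective by $\sigma(v)+\varepsilon\le R+1$. Thus
$$L(\hat{\mathcal P})+\varepsilon|\hat{\mathcal P}|\;\le\; L(\mathcal P)+\varepsilon|\mathcal P|+s(R+1)\log(n/K)\;\le\; L(\mathcal P)+\varepsilon|\mathcal P|+\varepsilon sK.$$
Since $|\hat{\mathcal P}|\ge sK$, the partition $\hat{\mathcal P}$ is $\varepsilon$-optimal.

The decisions of the algorithm depend on the length of $Q$ but not on its contents. Divide the $2K$ positions of $Q$ into $p$ consecutive windows. In pass $i$, repeat the whole computation, storing and writing only the entries in window $i$. ∎

For $\varepsilon=0$, Theorem 1 requires $K=n$. The next result makes much better use of additional passes.

**Theorem 2.** *For any base model and $2\le p\le n$, an optimal partition can be output in $p$ passes using $O(\sqrt{n/p})$ bits, $O(d)$ words and $d+1$ instances of $\rho$.*

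*Proof.* Choose $2^k$ within a factor of two of $\sqrt{n/p}$. Divide the nodes of height $k$ into $p-1$ consecutive groups of size $O(\sqrt{n/p})$. Each group meets $O(\sqrt{n/p}+d)$ nodes of greater height. Pass $i<p$ evaluates (2) and records, for each such node of group $i$, whether its margin is positive.

Pass $i+1$ uses this table on group $i$. Consider a node $v$ of the group. If some proper ancestor has non-positive margin, the highest one belongs to the optimal partition, and we write it if it begins where $v$ does. Otherwise we write the optimal partition of $v$, found by running Algorithm 1 on $x_v$ with $\varepsilon=0$ and $K=2^k$. At most two tables are held at once. ∎

## 4 Lower Bounds for the KT Estimator

From here on the alphabet is binary, $\rho=\mathrm{KT}$, and $n$ is sufficiently large. The constants below are very large, and we have not tried to reduce them.

### 4.1 Strings with Prescribed Gains

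Call a string *balanced* if half of its symbols are ones. The following facts are proved in Appendix A.

**Lemma 2.**

(i) *If a node of height $h\ge2$ has balanced halves, its price is a number $\sigma_h\in[h/2+1,\,h/2+2]$ that depends only on $h$.*

(ii) *A node of height $h\ge3$ holding the alternating string $0101\cdots$ has margin $-\sigma_h$.*

(iii) *For $h\ge8$ and $0\le z\le2^h/10$, some balanced string of length $2^h$ has gain in $[z,z+4]$.*

Define $\gamma_h:=\sum_{i\ge1}2^{-i}\sigma_{h+i}$. Then $\gamma_h\in[h/2+2,\,h/2+3]$ and $\gamma_h=2\gamma_{h-1}-\sigma_h$. So $\gamma_h$ is a solution of (2) in which every node is worth splitting, yet all gains stay small.

**Atoms.** Let $h_0:=44$. An *atom* is a node of height $h_0$ with one *quiet* half, which is alternating, and one *loud* half, which is given by Lemma 2(iii). Fix two loud strings so that the two resulting *kinds* of atom, $A$ and $B$, have gains
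$$G_A\in[\gamma_{h_0}-5,\,\gamma_{h_0}-1],\qquad G_B\in[\gamma_{h_0}+1,\,\gamma_{h_0}+5].$$
Put $\eta:=G_B-G_A\in[2,10]$. A quiet half has margin at most $-1$, and a loud half has margin at least $1$.

The *orientation* of an atom is the bit saying which half comes first. It affects no gain at height $h_0$ or above. A segment equal to a half of an atom is called a *report* on that atom. The report is *correct* if it is the quiet half.

**Rounding.** Give the $i$th atom a *density* $\theta_i\in[0,1]$ and the *nominal* gain and margin $G_A+\eta\theta_i$. Define nominal gains $\hat G$ and margins $\hat g$ at greater heights by (2), with prices $\sigma_h$. To obtain an actual string we use systematic sampling [16]. Given $U\in[0,1)$, atom $i$ is of kind $B$ exactly when
$$\lfloor U+\theta_1+\dots+\theta_i\rfloor>\lfloor U+\theta_1+\dots+\theta_{i-1}\rfloor.\tag{3}$$

**Lemma 3.** *Suppose that each node $v$ of height at least $h_0$ satisfies one of the following:*

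(a) $\hat g(v)\ge11$;

(b) *$\hat g(v)\le-1$, and the densities in $v$ sum to an integer.*

*Then $|g(v)-\hat g(v)|\le10$ in case (a), and $g(v)=\hat g(v)$ in case (b).*

*Proof.* Let $e(v)$ be the number of $B$ atoms in $v$ minus the sum of the densities in $v$. This quantity is additive, and $|e(v)|<1$ by (3). In case (b) it is an integer, hence zero.

We show by induction that $g(v)-\hat g(v)=G(v)-\hat G(v)=\eta e(v)$. This holds for atoms. If it holds for both halves of $v$, then (2) gives the identity for $g(v)$. In case (a) both margins are positive, and in case (b) they are equal. The identity for $G(v)$ follows. ∎

**Flat Nodes.** A node of height $h>h_0$ is *flat with target $z$* if each of its atoms has nominal gain $\gamma_{h_0}+2^{h_0-h}(z-\gamma_h)$. We use this only when
$$z\ge11\qquad\text{and}\qquad|z-\gamma_h|\le2^{h-h_0},\tag{4}$$
which ensures that the densities lie in $[0,1]$. A descendant of height $i$, with $h_0\le i<h$, then has nominal gain
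$$\gamma_i+2^{i-h}(z-\gamma_h)\;\ge\;\tfrac12\sigma_{i+1}+2^{i-h}z\;\ge\;11+2^{i-h}z,\tag{5}$$
and the node itself has nominal gain $z$. Changing the target by $\eta$ changes the sum of the densities by one.

### 4.2 One Pass

Let $K_\varepsilon$ be the least power of two $K$ with $\varepsilon K\ge d\log(n/K)$. Then $K_\varepsilon=\Theta(\varepsilon^{-1}\log^2n)$ for $\varepsilon\ge n^{-1/2}$, and $K_\varepsilon=n$ for $\varepsilon\le1/n$. The next result shows that the buffer of Algorithm 1 has the right size.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, every one-pass algorithm that outputs an $\varepsilon$-optimal partition uses $\Omega(K_\varepsilon)$ bits.*

*Proof.* Define $k$ by $2^k=K_\varepsilon/512$, and put
$$N:=2^{k-h_0},\qquad \Sigma:=\sigma_{k+1}+\dots+\sigma_d,\qquad z:=\Sigma/2.$$
Then $d(d-k)/4\le\Sigma\le d^2/2$. Since $K_\varepsilon\ge\min\{\sqrt n,\,d^2/(2\varepsilon)\}$, a small enough $\varepsilon_0$ ensures that $N\ge d^2$. Minimality of $K_\varepsilon$ gives $\varepsilon K_\varepsilon/2<d(d-k)$, so
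$$\varepsilon2^k\le\Sigma/64.\tag{6}$$

Let $u:=(1,2^k)$ be flat with target $z$, rounded with $U=0$. Give its $N$ atoms uniformly random orientations $y$. We consider two continuations, neither depending on $y$.

In the first, the rest of the input is alternating. A partition containing a report on an atom of $u$ splits all ancestors of $u$. The alternating nodes have gain zero, so the description length of this partition is at least
$$c(1,n)+\Sigma-G(u)\;\ge\; c(1,n)+\Sigma/2-10\;>\;c(1,n)+\varepsilon.$$
Hence a successful run writes no such report.

In the second, the sibling of $u$ is flat with target $2\Sigma$ and fixed orientations, and the rest is alternating. An optimal partition now has at most $2^{k+1}+d\le3\cdot2^k$ segments. A successful output $\hat{\mathcal P}$ therefore has $L(\hat{\mathcal P})-L^*\le3\varepsilon2^k$.

Call an atom of $u$ *missed* unless $\hat{\mathcal P}$ contains its quiet half and not its loud half. Every node containing $s\ge1$ atoms of $u$ has gain at least $sz/(2N)$. For nodes within $u$ this follows from (5) and Lemma 3. A proper ancestor of $u$ has gain at least $(z-10)+(2\Sigma-10)-\Sigma\ge z/2$.

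A missed atom either lies within a segment of $\hat{\mathcal P}$, or has a half that contributes at least $1\ge z/(2N)$ in Lemma 1. By that lemma and (6), at most $6N\varepsilon2^k/z<N/4$ atoms are missed.

For some seed, both continuations succeed for at least a third of all $y$. For these $y$, no report on an atom of $u$ is written while $u$ is read. So the memory state at the end of $u$ determines all such reports in the second run, and thereby a string within Hamming distance $N/4$ of $y$. A Hamming ball of that radius has at most $2^{0.82N}$ elements. Hence $2^{S+0.82N}\ge2^N/3$. ∎

### 4.3 Many Passes

We now come to the main lower bound.

**Theorem 4.** *There is a constant $\kappa>0$ with the following property. Let $0\le\varepsilon\le1$. If a $p$-pass algorithm with $S$ bits of memory outputs a partition with $L(\hat{\mathcal P})\le L^*+\varepsilon n$, then*
$$p\,(S+d)\,(S+d+\varepsilon n)\;\ge\;\frac{\kappa\,n}{d\log d}.$$

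The proof uses nested blocks, each of which can be made not worth splitting by a small change at either of its ends. To report on a block while reading it, an algorithm must know the fate of that block in advance. It can do so for only about $S$ blocks per pass. From any other block it can carry away only about $S$ reports.

**Blocks.** Let $h_1$ be a large constant and put $j(h):=\lceil2\log h\rceil$. A *block* of height $h<h_1$ is *terminal*, and is flat with target 11. A block of height $h\ge h_1$ is *compound*. Writing $j=j(h)$, it has the following parts.

- Its two *controls* are its leftmost and rightmost descendants of height $h-j-1$.
- Its *body* is the interval between the controls.
- Its $2j$ *children* are the maximal nodes of the body. Each half contains one child of each height $h-2,\dots,h-j-1$. The children are again blocks.

Let $q:=1/(100d)$. Each compound block independently receives a *type*: it is *left-dead* with probability $q$, *right-dead* with probability $q$, and *live* otherwise. Terminal blocks are live.

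Controls are flat, and their targets are set from the bottom up. Put
$$z_h:=\frac{\sigma_h+11}2+\sum_{i=h-j}^{h-1}(\sigma_i-11).$$
The left control has target $z_h$ plus 11 for each left-dead child of the block. The right control has target $z_h$ plus 11 for each right-dead child. If the block is itself left-dead, we lower the left target by the unique $\delta\in[12,12+\eta)$ that makes the densities in the block sum to an integer. If it is right-dead, we lower the right target in the same way.

**The Input.** Let $H\le d-1$ be the largest integer with $10\varepsilon2^{H+1}\le1$. If $H<h_1$, then $\varepsilon$ is bounded below and Theorem 4 is trivial, so assume $H\ge h_1$. Put $T:=n/2^{H+1}$, so that
$$10\varepsilon n\le T\le\max\{1,\,20\varepsilon n\}.$$
In each of the $T$ nodes of height $H+1$, the left half is a block, which we call a *tree*. The right half is flat with target $2\gamma_H+11$. The offset $U$ and all orientations are uniform, and independent of each other and of the types.

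A partition *solves* a tree if its reports in that tree are exactly the quiet halves of the atoms lying in no dead block.

**Lemma 4.** *Every $\mathcal P\in\mathcal C_d$ solves all but at most $L(\mathcal P)-L^*$ trees.*

*Proof.* We first show by induction that a live block has nominal margin 11, a dead block has nominal margin at most $-1$, and every other node of height at least $h_0$ in a tree has nominal margin at least 11.

For $h_1$ large, all flat nodes satisfy (4). Indeed, a control of a block of height $h$ has height at least $h/2$ and target between 11 and $O(h\log h)$, and terminal blocks have height at least $h_1/2$. So (5) covers the flat nodes and their descendants.

Consider a compound block of height $h$. Suppose first that it and its children are live. By the choice of $z_h$, both halves have nominal margin $(\sigma_h+11)/2$, and the nodes between them and the controls have at least this much. In general, dead children and the term $\delta$ lower these margins by at most $11j+22$. They remain at least $h/4-11j-22\ge11$.

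Each dead child contributes 0 in place of 11, and one of the controls restores this amount. The nominal margin of the block is therefore 11 if it is live, and $11-\delta\le-1$ if it is dead. This completes the induction.

A node of height $h>H$ that contains $s$ trees has nominal margin at least $\gamma_h+11s$. This follows by induction from $\gamma_h=2\gamma_{h-1}-\sigma_h$.

Lemma 3 now applies. Dead blocks have margin at most $-1$, all other nodes of height at least $h_0$ have margin at least $1$, and a node of height above $H$ containing $s$ trees has gain at least $s$.

An unsolved tree either lies strictly inside a segment of $\mathcal P$, or contains a node with $|g(v)|\ge1$ at which $\mathcal P$ goes against the sign of the margin. In both cases Lemma 1 charges at least one bit per tree. ∎

In the next two lemmas the algorithm is deterministic and $p\le n$.

**Lemma 5.** *With probability at least $1-4/n$, the following holds for every pass and every compound block $v$ in a solved tree. While reading symbols outside the body of $v$, the algorithm reports on at most $2(S+3d)$ atoms of that body.*

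*Proof.* Fix a pass number, a direction and a block $v$. Fix one of the two stretches of input outside its body, and a memory state at the start of that stretch. Condition on everything except the orientations in the body.

The symbols of the stretch are now fixed, and so are the reports written during it. If these concern at least $S+3d$ atoms of the body, they are all correct with probability at most $2^{-S-3d}$. Take a union bound over the at most $4n^22^S$ choices, and recall that all reports in a solved tree are correct. ∎

Call a compound block *early* in a pass if, while reading its body in that pass, the algorithm reports on an atom of that body.

**Lemma 6.** *With probability at least $1-2/n$, every pass has at most $E:=(2/q)(T+S+2d)$ early blocks in solved trees.*

*Proof.* Fix a pass number and a starting state, and consider a forward pass. Condition on $U$, the orientations, the set of left-dead blocks, and the types of all blocks inside left-dead blocks. Call the remaining compound blocks *free*. They are right-dead independently, each with probability $q/(1-q)\ge q$.

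The conditioning determines the density in every left control. The density in the right control of a block depends only on the types of that block and of the blocks inside it. Order the free blocks by the positions of their right controls, and reveal their types in this order. By (3), the input before the right control of $v$ is determined before the type of $v$ is revealed. Hence so is the event that $v$ is early.

Call a free block a *trial* if it is early and no previous trial in the same tree was dead. At most $T$ trials are dead. If $X$ counts the trials so far and $Y$ counts the dead ones, then $2^{-Y}(1-q/2)^{-X}$ is a supermartingale starting at 1. At the end of the pass, Markov's inequality gives
$$\Pr[X\ge E]\;\le\;2^T(1-q/2)^E\;\le\;2^{-S-2d}.$$

For a backward pass, let $U'$ be the fractional part of $U+\sum_i\theta_i$. It is uniform and independent of the types and orientations. By (3), the kind of atom $i$ is a function of $U'$ and $\theta_i,\theta_{i+1},\dots$. The same argument therefore applies with $U'$ in place of $U$ and with left and right exchanged.

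Take a union bound over pass numbers, directions and starting states. Finally, a solved tree has no report inside a dead block. So in the actual run, each early block of a solved tree is free and is a trial. ∎

*Proof of Theorem 4.* The claim is trivial for $p>n$. Otherwise, fix a seed for which the algorithm succeeds with probability at least $2/3$ on the random input. Let $W:=n/2^{h_0+1}$ be the number of atoms in trees. We discard three sets of these atoms.

- Controls hold at most $W\sum_{h\ge h_1}2^{-j(h)}\le W/10$ atoms.
- Each atom lies in at most $d/2$ compound blocks, so it lies in a dead block with probability at most $qd=1/100$. With probability at least $9/10$, at most $W/10$ atoms do so.
- On success, Lemma 4 leaves at most $\varepsilon n\le T/10$ trees unsolved. These hold at most $W/10$ atoms.

With positive probability, these bounds and the conclusions of Lemmas 5 and 6 all hold. The algorithm then reports on at least $W/2$ atoms in terminal blocks of solved trees.

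Consider one such report at the moment it is written. Descend through the blocks containing its atom, starting from the tree. Stop at the first block that is terminal or whose body does not contain the symbol being read, and charge the atom to this block.

The charged block is a tree or a child of an early block. So at most $T+2j(d)E$ blocks are charged in each pass. In one pass, a terminal block receives at most $2^{h_1}$ atoms, and by Lemma 5 a compound block receives at most $2(S+3d)$. Therefore
$$\frac W2\;\le\; p\,\big(T+2j(d)E\big)\big(2S+6d+2^{h_1}\big)\;=\;O\big(p\,d\log d\;(T+S+d)(S+d)\big).$$
The theorem follows from $W=\Omega(n)$ and $T\le1+20\varepsilon n$. ∎

### 4.4 The Trade-off

Let $S_p(n,\varepsilon)$ be the least number of bits with which a $p$-pass algorithm can output an $\varepsilon$-optimal partition for the KT estimator.

**Corollary 1.** *For $n^{-2}\le\varepsilon\le\varepsilon_0$, we have $S_1(n,\varepsilon)=\Theta(K_\varepsilon)$. For $n^{-2}\le\varepsilon\le1$ and $2\le p\le n$,*
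$$\Omega\left(\min\left\{\frac1{\varepsilon p\,d\log d},\ \sqrt{\frac n{p\,d\log d}}\right\}\right)-d\;\le\;S_p(n,\varepsilon)\;\le\;O\left(d^2+\min\left\{\frac{d^2}{\varepsilon p},\ \sqrt{\frac np}\right\}\right).$$

*Proof.* The lower bounds follow from Theorems 3 and 4.

For the upper bounds, compute each $c(v)$ to within $n^{-3}/4$. Words and instances of the KT estimator then take $O(d)$ bits each, and every $L(\mathcal P)$ changes by at most $n^{-2}/4\le\varepsilon/4$. Apply Theorem 2, or Theorem 1 with $R=d+4$ and a slack in $[\varepsilon/4,\varepsilon/2]$ that is a power of two. In the latter case we may take $K=\min\{n,8K_\varepsilon\}$. Finally, $d^2/2\le K_\varepsilon\le2d^2/\varepsilon$. ∎

The restriction $\varepsilon\ge n^{-2}$ comes only from rounding, and the lower bounds hold down to $\varepsilon=0$. In particular, an algorithm with the memory of PTW needs $n/\mathrm{polylog}(n)$ passes to come within one bit of $L^*$. With memory of the same order, one pass comes within one bit per segment.

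## 5 Extensions and Future Work

Theorems 1 and 2 use only an additive cost and, for Theorem 1, a bound on the price of a split. They therefore also apply to penalized least squares fits on dyadic intervals, where a split costs at most the penalty.

Our lower bounds concern sequential access. With random access, one can scan a node to find its margin and recurse if the margin is positive, in the spirit of [6]. This uses $O(d)$ words and reads $O(nd)$ symbols. We do not know whether a linear number of reads suffices in polylogarithmic memory. It would also be interesting to close the logarithmic gap for $p\ge2$, and to find the memory needed to sample a partition from the PTW posterior.

## 6 Conclusion

We have shown that selecting the best binary temporal partition needs exponentially more memory than weighting over all of them. Beyond the second pass, the requirement falls only as the square root of the number of passes. A small surcharge on each segment removes the obstacle, and gives a one-pass algorithm with the time and space of Partition Tree Weighting.

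## Appendix A. Supplementary Proofs

**Storing Adjacent Nodes.** To store a list of $w$ adjacent nodes, record where the first one begins. Then, for each listed node, write in unary the number of its proper ancestors that begin at the same position. This number determines the length of the node.

At most $d$ of these ancestors contain the last listed node. Each of the others is a union of listed nodes, so its midpoint is one of the $w-1$ boundaries in the list. Distinct nodes have distinct midpoints. The unary codes therefore take at most $2w+d$ bits, and appending or deleting the last node takes $O(d)$ time.

**Proof of Lemma 2.** (i) A balanced string of length $N=2^h$ has
$$-\log\mathrm{KT}=N+r_h,\qquad\text{where}\quad r_h:=N-\log\binom N{N/2}.$$
The standard bounds $2^N/\sqrt{2N}\le\binom N{N/2}\le2^N/\sqrt{\pi N/2}$ give $r_h\in[h/2+0.32,\;h/2+0.5]$. The price is $\sigma_h=2+2r_{h-1}-r_h$, which lies in the stated interval.

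(ii) The string $01$ has $M=\min\{4,3\}=3$. The string $0101$ has $c=1+\log(128/3)<7=1+3+3$, so its gain is zero. Induction using (2) and part (i) gives the claim.

(iii) Start from the alternating string of length $N=2^h$, viewed as groups $0101$. In each step, change one group of the left half to $0001$ and one group of the right half to $0111$. The string stays balanced, so its cost $c$ does not change.

Each step flips two symbols. Changing the counts of a node from $(a,b)$ to $(a+1,b-1)$ multiplies its KT probability by $(a+\frac12)/(b-\frac12)$. This ratio lies in $[\frac13,3]$. For nodes of length one or two this is immediate. In longer nodes, each symbol has frequency at least $\frac14$ both before and after the flip. Hence one step changes the description length of every partition, and so the gain, by at most $2\log3<4$.

The initial gain is zero. The final string has $c\ge N+1$. By (1), splitting it into halves costs at most $0.82N+h+4$, so its gain is at least $0.18N-h-3\ge N/10$. The first string in the sequence with gain at least $z$ is as required. ∎
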